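# FROM FLOW MATCHING TO SHARP TYPE II ERROR GUARANTEES FOR LOG-CONCAVE REFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The flow matching anomaly detector transports a reference distribution on $\mathbb R^d$ to a standard Gaussian and rejects observations whose image has a large norm. With the ideal transport, its type I error $\alpha$ is exact, but its power is understood mainly when the transport has a closed form. We determine the worst-case power of this ideal detector over all log-concave references, with no smoothness or conditioning assumption. We first show that half the squared latent norm lies pointwise between the log-likelihood deficit and the Cramér transform, up to $d$ times a logarithm. We then show that the largest additive signal that can be missed with probability one half has Mahalanobis norm $(1+o(1))\,(d\log d+\log(1/\alpha))$ as this quantity grows. If the data are whitened with the true covariance, the norm is of order $d+\log(1/\alpha)$ for large $d$, and the acceptance region has minimum volume up to a universal factor per dimension. Without log-concavity these guarantees can fail: for $\alpha\le0.1$, the missed signals are unbounded over mixtures of two Gaussians in the plane.

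## 1 INTRODUCTION

This work studies the following question: when a reference distribution is mapped to a Gaussian by flow matching, which anomalies acquire a large norm? The question arises in radar, where the reference is clutter and the anomaly is a target added to it (Meena et al., 2026). It also arises in out-of-distribution detection with latent goodness-of-fit tests (Bomatter et al., 2026).

Anonymous (2027) analyzes the test that compares $\|T^{-1}(x)\|^2$ with a $\chi^2_d$ quantile, where $T$ is the flow matching map. The exact level of the ideal test uses only the fact that $T^{-1}$ sends the reference to a Gaussian. Many maps do so, and their rejection regions can be very different. A power guarantee must therefore use the particular geometry of flow matching. That paper obtains the power for Gaussian references. For other references it expands the mean of the statistic for weak signals, and finds a cross term whose sign it settles only under spherical symmetry.

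We settle the worst case of this problem for the ideal map and all log-concave references. This class contains Gaussian, exponential, Laplace and logistic noise and uniform laws on convex bodies. It is closed under products, convolutions and invertible linear maps. The transport has no closed form on this class, need not be Lipschitz, and changes with the units of the coordinates. Nevertheless, its statistic is controlled by the likelihood with an error that does not depend on the covariance. The detection threshold that follows is exact to first order, including the constant.

**Related works.** No single-sample detector is powerful against all alternatives (Zhang et al., 2021). We use two standard criteria: additive signals, and the volume of the acceptance region (Scott & Nowak, 2006).

Up to a change of time, $T$ is the heat flow map of Kim & Milman (2012), whose flow was studied for log-concave measures by Klartag & Putterman (2023). The closest lower bounds on $\|T^{-1}(x)\|$ come from Lipschitz estimates for $T$ (Mikulincer & Shenfeld, 2023; Brigati & Pedrotti, 2025; Stéphanovitch, 2026). These require sub-Gaussian references, and their constants depend on Euclidean curvature or diameter. De Philippis & Shenfeld (2024) bound the Jacobian determinant of $T^{-1}$ when the Laplacian of the potential is bounded above. For the Brenier map, Colombo & Fathi (2021) prove quadratic growth onto isotropic log-concave measures. None of these bounds is uniform over log-concave laws with arbitrary covariance.

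Our proofs use the slicing theorem of Klartag & Lehec (2025). They also adapt to flow matching an idea of Carlier et al. (2010), who obtained the Knothe–Rosenblatt map as an anisotropic limit of optimal transport.

We make three contributions, all for the ideal map:

- A pointwise comparison of the statistic with the likelihood for every log-concave reference, and the resulting volume guarantees (Theorem 1, Corollary 1).
- A type II error bound for every sufficiently strong additive signal in log-concave noise, with matching examples that identify the worst-case detection radius (Theorem 2).
- A proof that whitening removes the factor $\log d$ from this radius, and that the radius is infinite over two-component Gaussian mixtures at levels $\alpha\le0.1$ (Theorem 2, Proposition 1).

## 2 FLOW MATCHING AS A HEAT FLOW

Let $Y\sim P$ have density $f=e^{-V}$, with $V:\mathbb R^d\to(-\infty,\infty]$ convex and lower semicontinuous. Write $\Sigma$ for its covariance and $\Omega$ for the interior of its support. The letters $c,C$ denote positive universal constants, which may change from line to line.

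Let $Z\sim\mathcal N(0,\mathbf I_d)$ be independent of $Y$. The population minimizer of the conditional flow matching loss (Lipman et al., 2023) is
$$u_t(\xi)=\mathbb E[\,Y-Z\mid(1-t)Z+tY=\xi\,].$$
The ideal map $T^{-1}$ integrates $\dot\xi_t=u_t(\xi_t)$ from $t=1$ to $t=0$.

It is convenient to use the noise level $\sigma=(1-t)/t$. Let $f_\sigma=e^{-V_\sigma}$ be the density of $Y+\sigma Z$. Let $P_{\sigma,y}$ be the posterior law of $Y$ given $Y+\sigma Z=y$, with mean $\mu_\sigma(y)$ and covariance $\Gamma_\sigma(y)$. Then $x_\sigma:=\xi_t/t$ solves
$$\dot x_\sigma=\sigma\nabla V_\sigma(x_\sigma)=\frac{x_\sigma-\mu_\sigma(x_\sigma)}{\sigma},\qquad x_0=x.\tag{1}$$
Tweedie's formula and the Brascamp–Lieb inequality give
$$0\preceq H_\sigma:=\sigma^2\nabla^2V_\sigma=\mathbf I_d-\Gamma_\sigma/\sigma^2\preceq\mathbf I_d.\tag{2}$$

**Lemma 1.** *For $x\in\Omega$, equation 1 has a unique solution, and $T^{-1}(x)=\lim_{\sigma\to\infty}x_\sigma/\sigma$ exists. Moreover $T^{-1}(Y)\sim\mathcal N(0,\mathbf I_d)$, and*
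$$\frac{d}{d\sigma}V_\sigma(x_\sigma)=\frac{\operatorname{tr}H_\sigma(x_\sigma)}{\sigma},\qquad\lim_{\sigma\to\infty}\Big[V_\sigma(x_\sigma)-\frac d2\log(2\pi\sigma^2)\Big]=\frac12\|T^{-1}(x)\|^2.\tag{3}$$

*Proof.* See Appendix A.3. □

## 3 THE TEST AND ITS DETECTION RADIUS

### 3.1 Statistic and level

Set $S(x)=\|T^{-1}(x)\|^2$ on $\Omega$. Points outside $\Omega$ are rejected, so we put $S=+\infty$ there. Throughout, $0<\alpha\le1/2$, and $\lambda_\alpha$ is the $(1-\alpha)$-quantile of $\chi^2_d$. The acceptance region $A_\alpha=\{S\le\lambda_\alpha\}$ has probability $1-\alpha$.

The statistic is unchanged when $P$ and $x$ are translated together, and it is additive over independent blocks. In dimension one, trajectories do not cross, so $T^{-1}=\Phi^{-1}\circ F$, where $F$ and $\Phi$ are the reference and Gaussian CDFs. Hence
$$S(x)\le-2\log\min\{F(x),1-F(x)\}.\tag{4}$$
For a spherical reference with radial CDF $G$, one has $S(x)=F_{\chi^2_d}^{-1}(G(\|x\|))$ (Anonymous, 2027, Appendix B).

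### 3.2 Type II error

We test $\mathcal H_0:x=Y$ against $\mathcal H_1:x=Y+p$, where $p$ is deterministic and unknown to the detector. Its strength is $\|p\|_\Sigma=(p^\top\Sigma^{-1}p)^{1/2}$, the square root of the signal-to-noise ratio. The type II error and the *worst-case detection radius* are
$$\beta(P,p)=\mathbb P(Y+p\in A_\alpha),\qquad\rho(d,\alpha)=\sup\{\|p\|_\Sigma:\ P\text{ log-concave on }\mathbb R^d,\ \beta(P,p)\ge1/2\}.$$
Let $\rho_{\rm w}(d,\alpha)$ be the same supremum restricted to $\Sigma=\mathbf I_d$. It is the radius of the detector whose flow is built after whitening. We write
$$\ell=\log(1/\alpha),\qquad L=d\log d+\ell.$$

## 4 FROM THE LATENT NORM TO THE LIKELIHOOD

We compare $S$ with two affine invariant quantities, the log-likelihood deficit and the Cramér transform:
$$W(x)=\log\frac{\|f\|_\infty}{f(x)},\qquad\Lambda^*(x)=\sup_\theta\{\langle\theta,x\rangle-\Lambda(\theta)\},\quad\text{where }\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,Y\rangle}.$$
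For a Gaussian reference, $W=S/2=\Lambda^*$.

**Theorem 1.** *For every log-concave $P$ and every $x\in\Omega$,*
$$\tfrac12S(x)\ \ge\ W(x)-d\log\big(d+W(x)\big)-Cd,\tag{5}$$
$$\tfrac12S(x)\ \le\ \Lambda^*(x)+d\log\big(d\log(2d)+\Lambda^*(x)\big)+Cd.\tag{6}$$
*If $\Sigma=\mathbf I_d$, the lower bound improves by $d\log d$:*
$$\tfrac12S(x)\ \ge\ W(x)-d\log\big(1+W(x)/d\big)-Cd.\tag{7}$$

The proof is in Appendix B. The two sides are close after a slight contraction toward the mean: for centered $P$ and $0<\varepsilon<1$, Lemma 3 below gives
$$\Lambda^*((1-\varepsilon)x)\le W(x)+d\log(1/\varepsilon).\tag{8}$$

The difficulty is that equation 3 must be integrated over arbitrarily many scales when $\Sigma$ is ill-conditioned. The proof shows that each eigendirection contributes an error only in a window of scales of logarithmic length. That length depends on the largest likelihood deficit along the trajectory, which is the quantity being estimated. This gives an inequality that can be solved for it.

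Write $|D|$ for the volume of a set $D$, and let $v_\alpha=\inf\{|D|:P(D)\ge1-\alpha\}$.

**Corollary 1.** *For every log-concave $P$,*
$$\Big(\frac{|A_\alpha|}{v_\alpha}\Big)^{1/d}\le C\Big(1+\frac{d\log d}{d+\ell}\Big).$$
*If $\Sigma=\mathbf I_d$, the right-hand side can be replaced by $C$. For fixed $d$, the ratio $|A_\alpha|/v_\alpha$ tends to $1$ as $\alpha\to0$, uniformly over all log-concave $P$.*

The proof is in Appendix C.1. At very small false alarm rates, the detector is thus asymptotically a minimum-volume test, although it evaluates no density.

## 5 DETECTING AN UNKNOWN SIGNAL

**Theorem 2.** *There are universal constants $C$ and $d_0$ such that the following holds for $0<\alpha\le1/2$, with $E(u)=Cd\log(2+u/d)$.*

*(a) For every log-concave $P$, every $p$ and every $t\ge0$,*
$$\|p\|_\Sigma\ge L+E(L)+t\quad\Longrightarrow\quad\beta(P,p)\le e^{1-t}.$$
*If $\Sigma=\mathbf I_d$, the same holds with $\ell$ in place of $L$.*

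*(b) For all $d\ge1$, $|\rho(d,\alpha)-L|\le E(L)$. In particular, as $L\to\infty$ in any manner,*
$$\rho(d,\alpha)=(1+o(1))\big(d\log d+\log(1/\alpha)\big).$$

*(c) For $d\ge d_0$, $\ \ell+d/20\le\rho_{\rm w}(d,\alpha)\le\ell+E(\ell)$.*

The upper bounds are proved in Appendix C.2 and the lower bounds in Appendix D. Since (a) is derived from equation 5, the coefficient of $d\log d$ in that equation cannot be reduced.

For comparison, every level-$\alpha$ test has radius at least $\ell-\log2$. Indeed, shifting a unit exponential coordinate by $R\ge0$ multiplies the density by at most $e^R$. On the other hand, thresholding $\|x-\mathbb EY\|_\Sigma$ has radius at most $C(\sqrt d+\ell)$, because $\mathbb P(\|Y-\mathbb EY\|_\Sigma\ge C(\sqrt d+t))\le e^{-t}$ (Paouris, 2006). The flow matching detector is therefore minimax to first order when $\ell\gg d\log(2d)$. It is suboptimal by an unbounded factor when $\ell\ll d\log d$.

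**Example 1: Independent exponentials.** A small positive shift of every coordinate moves mass out of the lower tail and decreases $S$ by a multiple of $d$. The cross term of Anonymous (2027) can therefore dominate with a negative sign. This decrease can hide an additional spike of size proportional to $d$, which gives the lower bound in (c).

**Example 2: A total and its parts.** The factor $\log d$ comes from coordinates recorded in very different units. In that regime the flow examines them one after another.

**Lemma 2.** *Let $(Y^1,Y^2)\sim P$ be log-concave, let $(x^1,x^2)\in\Omega$, and let $S_\varepsilon$ be the statistic of the reference $(Y^1,\varepsilon Y^2)$. Then*
$$\lim_{\varepsilon\to0}S_\varepsilon(x^1,\varepsilon x^2)=S_{Y^1}(x^1)+S_{Y^2\mid Y^1=x^1}(x^2),$$
*where the right-hand side uses the statistics of the marginal and conditional laws.*

*Proof.* See Appendix D.1. □

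Our extremal reference records the sum of many independent positive parts first, and then all the parts but one. The signal increases only the sum. At nearly every step, the parts not yet examined could plausibly explain the excess, so the step adds little to $S$. In the end the excess falls on the unrecorded part, where it amounts to about $d\log d$ standard deviations.

The same limit shows that a shape assumption is needed.

**Proposition 1.** *Let $d=2$ and $\alpha\le0.1$. For every $r$, there are a mixture $P$ of two Gaussians with a common covariance and a signal $p$ such that $\|p\|_\Sigma\ge r$ and $\beta(P,p)\ge0.7$.*

The proof is in Appendix D.4.

## 6 CONCLUSION, LIMITATIONS, AND FUTURE DIRECTIONS

For log-concave references, the ideal flow matching detector rejects every point of sufficiently low likelihood. Its worst-case detection radius is $d\log d+\log(1/\alpha)$ to first order, and whitening removes the factor $\log d$. At a fixed level, the guarantee is much weaker than the order $d^{1/4}$ of the Gaussian case, and our examples show that this loss is real.

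The results concern the population velocity field, integrated exactly. Transferring them to a network requires control of its error at anomalous inputs, which a loss measured under $\mathcal H_0$ does not by itself provide. They do not cover heavy-tailed clutter. We do not claim that equation 6, or the factor $\log d$ in Corollary 1, is sharp. It would be interesting to know whether the Brenier map has the same detection radius.

## A PRELIMINARY ESTIMATES

In Appendices A–C, $P$ is log-concave and, without loss of generality, centered. We write $W_\sigma=V_\sigma-\inf V_\sigma$, so that $W_0=W$.

### A.1 Known facts

Log-concave densities are bounded and have exponential tails. Marginals, conditionals and convolutions preserve log-concavity. We also use the following results.

**(F1)** If $U$ is real and log-concave, then $\|U\|_q\le C_1(q/k)\|U\|_k$ for $q\ge k\ge1$, with $C_1\ge1$ universal (Borell's lemma; Brazitikos et al., 2014, Chapter 2).

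**(F2)** If moreover $\mathbb EU^2\le1$, then $\mathbb P(U\ge t)\le e^{1-t}$ (Lovász & Vempala, 2007, Section 5).

**(F3)** A log-concave density $g$ on $\mathbb R^k$ satisfies $c^k\le\|g\|_\infty\det\operatorname{Cov}(g)^{1/2}\le C^k$. The upper bound is the slicing theorem (Klartag & Lehec, 2025).

**(F4)** For a centered log-concave density $g$ on $\mathbb R^k$, let $\mathcal Z_k(g)$ be the convex body with support function $v\mapsto\|\langle v,\cdot\rangle\|_{L^k(g)}$. Then $c^k\le|\mathcal Z_k(g)|\,\|g\|_\infty\le C^k$ (Paouris; see Brazitikos et al., 2014, Chapter 5). By (F3), $|\mathcal Z_k(g)|^{1/k}$ is therefore within universal factors of $\det\operatorname{Cov}(g)^{1/(2k)}$.

**(F5)** Any mode of a unimodal law on $\mathbb R$ lies within $\sqrt3$ standard deviations of its mean (Johnson & Rogers, 1951).

### A.2 Bounds on the posterior

The convexity arguments in the next lemma are standard. We need them uniformly in the noise level. Let $\Lambda_{\sigma,y}$ be the log-Laplace transform of $P_{\sigma,y}$, with $P_{0,y}=\delta_y$.

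**Lemma 3.** *Let $\sigma\ge0$, $f_\sigma(y)>0$ and $0<\varepsilon<1$. For all $\theta$,*
$$(1-\varepsilon)\big(\Lambda_{\sigma,y}(\theta)-W_\sigma(y)\big)\le\Lambda(\theta)+d\log(1/\varepsilon).\tag{9}$$
*For $\sigma>0$, all $v$ and all integers $1\le k\le2d$,*
$$\|\langle v,\cdot\rangle\|_{L^k(P_{\sigma,y})}\le C\,\frac{d+W_\sigma(y)}{k}\,\|\langle v,\cdot\rangle\|_{L^k(P)},\tag{10}$$
$$W_\sigma(y)\le2\Lambda^*(y)+d\log4.\tag{11}$$

*Proof.* For equation 9, assume $\Lambda(\theta)<\infty$. The function $\phi(w)=f_\sigma(w)e^{\Lambda_{\sigma,w}(\theta)}$ is the convolution of $fe^{\langle\theta,\cdot\rangle}$ with $\mathcal N(0,\sigma^2\mathbf I_d)$. It is log-concave, so
$$e^{\Lambda(\theta)}=\int\phi=\varepsilon^d\int\phi((1-\varepsilon)y+\varepsilon w)\,dw\ge\varepsilon^d\phi(y)^{1-\varepsilon}\int\phi^\varepsilon.$$
With $X=Y+\sigma Z$, we have $\int\phi^\varepsilon\ge\|f_\sigma\|_\infty^{\varepsilon-1}\,\mathbb Ee^{\varepsilon\Lambda_{\sigma,X}(\theta)}$. The last expectation is at least $1$ by Jensen's inequality, since $\mathbb E\Lambda_{\sigma,X}(\theta)\ge\mathbb E\langle\theta,Y\rangle=0$. This proves equation 9. The case $\sigma=0$ gives equation 8.

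For equation 10, normalize $U=\langle v,\cdot\rangle$ so that $\|U\|_{L^k(P)}=1$, and put $s=k/(2eC_1)$. Expanding the exponential and using (F1),
$$\mathbb E_Pe^{s|U|}\le e^s+\sum_{q>k}2^{-q}\le e^k.$$
Equation 9 with $\varepsilon=1/2$ and $\theta=\pm sv$ gives $\mathbb E_{P_{\sigma,y}}e^{s|U|}\le e^B$, where $B=W_\sigma(y)+2k+d\log4+\log2$. Thus $P_{\sigma,y}(s|U|>B+t)\le e^{-t}$, and so $\|sU\|_{L^k(P_{\sigma,y})}\le B+k$.

For equation 11, let $y_0$ maximize $f_\sigma$. Then
$$\mathbb Ee^{W_\sigma(X)/2}=\int\sqrt{f_\sigma(w)f_\sigma(y_0)}\,dw\le\int f_\sigma\Big(\frac{w+y_0}2\Big)dw=2^d.$$
Bound $W_\sigma$ below by its tangent at $y$, and put $\theta=\nabla W_\sigma(y)/2$. This gives
$$d\log2\ge W_\sigma(y)/2-\langle\theta,y\rangle+\Lambda(\theta)\ge W_\sigma(y)/2-\Lambda^*(y).\qquad\square$$

Since $W_\sigma\ge0$ and $\nabla^2W_\sigma\preceq\sigma^{-2}\mathbf I_d$, we also have
$$\sigma\|\nabla V_\sigma\|\le\sqrt{2W_\sigma},\quad\text{so }\sqrt{2W_\sigma}\text{ is }\sigma^{-1}\text{-Lipschitz}.\tag{12}$$

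**Lemma 4.** *Let $\sigma,r>0$, $\|v\|=1$ and $M\ge1$. If $W_\sigma(y\pm rv)\le M$, then $\langle v,H_\sigma(y)v\rangle\le\sqrt{CM\sigma/r}$.*

*Proof.* By equation 2 we may assume $r\ge\sigma$. Put $h(t)=\langle v,H_\sigma(y+tv)v\rangle\in[0,1]$. Then $-\sigma^4h'(t)$ is the third centered moment of $\langle v,\cdot\rangle$ under $P_{\sigma,y+tv}$. By (F1) and equation 2, $|h'|\le C/\sigma$. Hence $h(t)\ge h(0)/2$ for $|t|\le c\sigma h(0)$, where $c\le1/2$. It follows that
$$2M\ge W_\sigma(y+rv)+W_\sigma(y-rv)-2W_\sigma(y)=\frac1{\sigma^2}\int_{-r}^r(r-|t|)h(t)\,dt\ge\frac{c\,r\,h(0)^2}{2\sigma}.\qquad\square$$

### A.3 Proof of Lemma 1

For $\sigma>0$, the field $\sigma\nabla V_\sigma$ is smooth and globally $\sigma^{-1}$-Lipschitz. As $\sigma\to0$, $V_\sigma\to V$ uniformly on compact subsets of $\Omega$, and $W_\sigma$ stays bounded there. On such sets the field is bounded, by equation 12, and has Lipschitz constant $O(\sigma^{-1/2})$, by Lemma 4. This constant is integrable at $0$. We obtain existence, uniqueness and continuous dependence on the starting time.

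The heat equation $\partial_\sigma f_\sigma=\sigma\Delta f_\sigma$ is the continuity equation of this field. The flow therefore carries $f_s$ to $f_\sigma$ for $s>0$. Letting $s\to0$, with $f_s\to f$ in $L^1$, extends this to $s=0$. The heat equation also gives $\partial_\sigma V_\sigma=\sigma(\Delta V_\sigma-\|\nabla V_\sigma\|^2)$, hence the first identity in equation 3.

Put $w_\sigma=x_\sigma/\sigma$, so that
$$\dot w_\sigma=-\mu_\sigma(x_\sigma)/\sigma^2.\tag{13}$$
The map $\mu_\sigma$ is monotone because $\nabla\mu_\sigma=\Gamma_\sigma/\sigma^2$. Hence $\frac d{d\sigma}\|w_\sigma\|\le\|\mu_\sigma(0)\|/\sigma^2$. The formula
$$\mu_\sigma(\sigma w)=\frac{\mathbb E[Ye^{-\|w-Y/\sigma\|^2/2}]}{\mathbb E[e^{-\|w-Y/\sigma\|^2/2}]}$$
shows that $\mu_\sigma(\sigma w)$ is bounded for $\sigma\ge1$ and bounded $w$. Thus $w_\sigma$ is bounded on $[1,\infty)$, and it converges by equation 13. For $x\sim P$, its law is that of $Y/\sigma+Z$, so the limit is standard Gaussian. Finally,
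$$(2\pi\sigma^2)^{d/2}f_\sigma(x_\sigma)=\mathbb Ee^{-\|w_\sigma-Y/\sigma\|^2/2}\to e^{-S(x)/2}.\qquad\square$$

## B COMPARISON WITH THE LIKELIHOOD: PROOF OF THEOREM 1

Fix $x\in\Omega$ and let $s_1^2,\dots,s_d^2$ be the eigenvalues of $\Sigma$. Define
$$g(\sigma)=V_\sigma(x_\sigma)-\tfrac12\log\det\big(2\pi(\Sigma+\sigma^2\mathbf I_d)\big),\qquad N=\sup_{\sigma\ge0}W_\sigma(x_\sigma).$$
By Lemma 1, $g$ is continuous on $[0,\infty]$, and
$$g(\sigma_0)=\frac{S(x)}2+\int_{\sigma_0}^\infty\Big[\frac{\operatorname{tr}\Gamma_\sigma(x_\sigma)}{\sigma^2}-\sum_k\frac{s_k^2}{s_k^2+\sigma^2}\Big]\frac{d\sigma}\sigma.\tag{14}$$
Applying (F3) to $f_\sigma$ gives
$$W(x)\le N\le\sup g+Cd<\infty.\tag{15}$$
Set $K=C(d+N)$ with $C$ large enough.

### B.1 Lower bound for arbitrary covariance

By equation 2 and equation 10 with exponent $2$, the posterior variance along the $k$-th eigenvector of $\Sigma$ is at most $\min(\sigma^2,K^2s_k^2)$. For every $s>0$,
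$$\int_0^\infty\Big[\min\Big(1,\frac{K^2s^2}{\sigma^2}\Big)-\frac{s^2}{s^2+\sigma^2}\Big]\frac{d\sigma}\sigma=\log K+\frac12,$$
and the integrand is nonnegative. Equations 14 and 15 now give
$$N\le\tfrac12S(x)+d\log(d+N)+Cd.\tag{16}$$
The function $u\mapsto u-d\log(d+u)$ is increasing on $[0,\infty)$, and $W(x)\le N$. Equation 5 follows.

### B.2 Lower bound after whitening

Let $\Sigma=\mathbf I_d$. Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $\Gamma_\sigma(x_\sigma)$, and project onto the span of the first $k$ eigenvectors. Denote by $\nu$ the projection of $P_{\sigma,x_\sigma}$ after centering, and by $\nu_0$ the projection of $P$.

Centering at most doubles an $L^k$ norm, so equation 10 gives $\mathcal Z_k(\nu)\subset\frac{C(d+N)}k\mathcal Z_k(\nu_0)$. The law $\nu_0$ has identity covariance. Taking volumes and using (F4),
$$\sqrt{\gamma_k}\le(\gamma_1\cdots\gamma_k)^{1/(2k)}\le K/k.$$
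Therefore
$$\frac{\operatorname{tr}\Gamma_\sigma(x_\sigma)}{\sigma^2}\le\sum_{k=1}^d\min\Big(1,\frac{K^2}{k^2\sigma^2}\Big)\le\min\Big(d,\frac{2K}\sigma\Big).$$
The relevant integral is now
$$\int_0^\infty\Big[\min\Big(d,\frac{2K}\sigma\Big)-\frac d{1+\sigma^2}\Big]\frac{d\sigma}\sigma=d+d\log\frac{2K}d,$$
again with a nonnegative integrand. Thus $N\le S(x)/2+d\log(1+N/d)+Cd$, and equation 7 follows as before.

### B.3 Upper bound

Write $J=\Lambda^*(x)$. The domain of $\Lambda$ is open, because each integrable exponential tilt of $f$ has exponential tails. By the theory of regular exponential families, there is $\theta$ such that the law $Q$ with density $q=fe^{\langle\theta,\cdot\rangle-\Lambda(\theta)}$ has mean $x$. Then $J=\langle\theta,x\rangle-\Lambda(\theta)$.

Let $\Theta$ be the covariance of $Q$. Jensen's inequality and the maximal entropy of the Gaussian give
$$V(x)-J=-\log q(x)\le-\mathbb E_Q\log q\le\tfrac12\log\det(2\pi e\Theta).\tag{17}$$

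We next bound $\Lambda^*$ on an ellipsoid around $x$. A centered log-concave real variable $U$ satisfies $2\mathbb Ee^U\ge1+\mathbb Ee^U\ge e^{\mathbb EU_+}$, and $\mathbb EU_+=\mathbb E|U|/2\ge c_0\|U\|_2$ by (F1). Hence
$$\psi(\eta):=\log\mathbb E_Qe^{\langle\eta,Y-x\rangle}\ge c_0\|\Theta^{1/2}\eta\|-\log2.$$
Since $\psi(-\theta)=J$, we get $c_0\|\Theta^{1/2}\theta\|\le J+\log2$. Thus, whenever $\|\Theta^{-1/2}u\|\le c_0$,
$$\Lambda^*(x+u)=J+\langle\theta,u\rangle+\sup_\eta\{\langle\eta,u\rangle-\psi(\eta)\}\le2J+2\log2.$$

By equation 11, $W_\sigma(x+u)\le C(d+J)$ for these $u$. Equation 12 gives $\|x_\sigma-x\|\le\sigma\sqrt{2N}$, and then
$$W_\sigma(x_\sigma+u)\le M:=C(d+J+N).$$
Apply Lemma 4 along the eigenvectors of $\Theta$, whose eigenvalues we denote by $\vartheta_k^2$:
$$\operatorname{tr}H_\sigma(x_\sigma)\le\sum_k\min\big(1,\sqrt{CM\sigma/\vartheta_k}\big).$$
Integrating equation 3 gives, for large $\sigma$,
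$$V_\sigma(x_\sigma)-V(x)\le2d+d\log(CM\sigma)-\tfrac12\log\det\Theta.$$
Let $\sigma\to\infty$ and use equation 17. We obtain
$$\tfrac12S(x)\le J+d\log(d+J+N)+Cd.\tag{18}$$
Together with equation 16, this gives $N\le J+2d\log(d+J+N)+Cd$. Since $2d\log u\le u/2+2d\log(4d)$, we conclude that
$$N\le C\big(J+d\log(2d)\big).\tag{19}$$
Substituting in equation 18 proves equation 6. □

## C GUARANTEES FOR THE ACCEPTANCE REGION

Chernoff's bound gives $(1-\varepsilon)\lambda_\alpha/2\le\ell+\frac d2\log(1/\varepsilon)$. With $\varepsilon=d/(2d+\ell)$, this yields $\lambda_\alpha/2\le\ell+Cd\log(2+\ell/d)$.

For $u,v\ge0$, the inequality $u\le v+d\log(1+u/d)$ implies $u\le2v+2d$, and hence $u\le v+Cd\log(2+v/d)$. Equation 5 therefore gives
$$A_\alpha\subset\{W\le w\},\qquad w=L+Cd\log(2+L/d).\tag{20}$$
If $\Sigma=\mathbf I_d$, equation 7 gives the same inclusion with $\ell$ in place of $L$. We take $C$ large enough that $w\ge\ell+d$ in both cases.

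### C.1 Proof of Corollary 1

Let $D_t=\{W\le t\}$ with $0<t\le w$. Contracting toward a mode shows that $|D_w|\le(w/t)^d|D_t|$.

If $P(D)\ge1-\alpha$, then $|D|\ge1/(2\|f\|_\infty)$ and $|D_t\setminus D|\le\alpha e^t/\|f\|_\infty$. Hence
$$|A_\alpha|\le(w/t)^d\,(1+2e^{t-\ell})\,v_\alpha.$$
The choice $t=\ell+d$ proves the first two claims. For fixed $d$ and $\ell\to\infty$, the choice $t=\ell-\log\ell$ proves the third. □

### C.2 Upper bounds in Theorem 2

Let $x\in A_\alpha$. Choose $u$ with $\mathbb E\langle u,Y\rangle^2=1$ and $\langle u,x\rangle=\|x\|_\Sigma$. By (F2), $\Lambda((1-\varepsilon)u)\le\log(4/\varepsilon)$. Equations 8 and 20 give
$$(1-\varepsilon)^2\|x\|_\Sigma\le w+d\log(1/\varepsilon)+\log(4/\varepsilon).$$
With $\varepsilon=d/(2d+w)$, we obtain $\|x\|_\Sigma\le w+Cd\log(2+w/d)\le L+E(L)$.

Now choose $u$ in the same way for $p$. If $\|p\|_\Sigma\ge L+E(L)+t$, then $Y+p\in A_\alpha$ forces $\langle u,Y\rangle\le-t$. By (F2), this has probability at most $e^{1-t}$. The whitened case is identical, which proves (a). Taking $t=2$ and enlarging $C$ gives the upper bounds in (b) and (c). □

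## D SIGNALS THAT THE DETECTOR MISSES

### D.1 Proof of Lemma 2

Center $P$. Let $x_\sigma=(x^1_\sigma,x^2_\sigma)$ be the trajectory from $(x^1,\varepsilon x^2)$ for the reference $(Y^1,\varepsilon Y^2)$. Let $\mu_\sigma=(\mu^1_\sigma,\mu^2_\sigma)$ be the posterior mean along it, and let $z_\varepsilon=\lim x_\sigma/\sigma$.

The Cramér transform at the starting point does not depend on $\varepsilon$. Equations 19, 12 and 10 thus give a constant $B$, independent of $\varepsilon$ and $\sigma$, with
$$\|\dot x_\sigma\|\le B,\qquad\|\mu^1_\sigma\|\le B,\qquad\|\mu^2_\sigma\|\le B\varepsilon.\tag{21}$$
The curves $a_\varepsilon(s)=x^1_s$ and $b_\varepsilon(s)=x^2_{\varepsilon s}/\varepsilon$ are $B$-Lipschitz and start at $x^1$ and $x^2$. By equation 13,
$$\|z^1_\varepsilon-a_\varepsilon(s)/s\|\le B/s,\qquad\|z^2_\varepsilon-b_\varepsilon(s)/s\|\le B/s.$$
Every sequence $\varepsilon\to0$ therefore has a subsequence along which $z_\varepsilon\to z$ and $(a_\varepsilon,b_\varepsilon)\to(a,b)$ locally uniformly, with $z=\lim_{s\to\infty}(a(s),b(s))/s$. We identify $a$ and $b$.

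At $\sigma=s>0$, the posterior density of $(Y^1,Y^2)$ is proportional to
$$f(y)\,e^{-\|a_\varepsilon(s)-y^1\|^2/(2s^2)}\,e^{-\|x^2_s-\varepsilon y^2\|^2/(2s^2)}.$$
Since $\|z_\varepsilon^2-x^2_s/s\|\le B\varepsilon/s$, the last factor tends to the constant $e^{-\|z^2\|^2/2}$. By dominated convergence, $\mu^1_s$ tends to the posterior mean at $a(s)$ for the marginal law of $Y^1$.

At $\sigma=\varepsilon s$, substitute $y^1=x^1_{\varepsilon s}+\varepsilon s\eta$. The posterior density of $(\eta,Y^2)$ is proportional to
$$f(x^1_{\varepsilon s}+\varepsilon s\eta,\,y^2)\,e^{-\|\eta\|^2/2}\,e^{-\|b_\varepsilon(s)-y^2\|^2/(2s^2)}.$$
The first factor is bounded. It tends to $f(x^1,y^2)$ for almost every $y^2$, because a slice through an interior point meets $\partial\Omega$ in a null set. Thus $\mu^2_{\varepsilon s}/\varepsilon$ tends to the posterior mean at $b(s)$ for the conditional law of $Y^2$ given $Y^1=x^1$.

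By bounded convergence in the integral form of equation 1, $a$ and $b$ solve the flow equations of these two laws. Uniqueness identifies $z^1$ and $z^2$ with the corresponding latents, for every subsequence. □

### D.2 Independent exponentials

We first record that, for large $d$ and all $\alpha\le1/2$,
$$\lambda_\alpha\ge2\ell+0.9d.\tag{22}$$
Indeed,
$$\mathbb P(\chi^2_d>2\ell+0.9d)\ge\mathbb P(\chi^2_{d-2}\ge0.9d+2)\,\mathbb P(\chi^2_2>2\ell-2)\ge\tfrac12\min(1,e\alpha)\ge\alpha.$$

Next, suppose a real log-concave variable $Y$ has an independent exponential summand of rate $\kappa$. Then $1-F(y+R)\ge e^{-\kappa R}(1-F(y))$ for $R\ge0$. With $U=F(Y)$, which is uniform, equation 4 gives
$$S(Y+R)\le2\kappa R-2\log\min(U,1-U).\tag{23}$$

Now let $P$ have independent unit exponential coordinates, so that $\Sigma=\mathbf I_d$. Take $p=(R,s,\dots,s)$, with $R=\ell+d/20$ and $e^{-s}=\Phi(1)$. By memorylessness, each of the last $d-1$ latent coordinates is a standard Gaussian conditioned to exceed $-1$. Its second moment is $1-\Phi'(1)/\Phi(1)<0.72$.

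By equation 23 and the law of large numbers, $S(Y+p)\le2R+0.8d\le\lambda_\alpha$ with probability tending to one as $d\to\infty$, uniformly in $\alpha$. This proves the lower bound in Theorem 2(c).

If $d$ is bounded by a universal constant, take instead $p=(R,0,\dots,0)$. Then $S(Y+p)\le2R+C$ with probability at least $1/2$. The Gaussian tail estimate gives $\lambda_\alpha\ge2\ell-C\log(2+\ell)$. Since also $\rho\ge0$, we get $\rho\ge\ell-C\log(2+\ell)$. This is the lower bound in Theorem 2(b) for bounded $d$.

### D.3 The extremal reference

Let $d$ be large. All asymptotic statements below are as $d\to\infty$, uniformly in $\alpha$. Set
$$n=\lceil\log^2d\rceil,\qquad m=\lfloor(d-1)/n\rfloor,\qquad R=n\log(m/n^4),\qquad\tau=m^{3/4},$$
$$\ell'=\big(\ell-m\log(1+\ell)\big)_+,\qquad a=m/n+\ell'/R.$$

**Construction.** Take the following independent variables:

- for $1\le j\le m$, a pair $(y_j,b_j)\in\mathbb R^{n-1}\times\mathbb R$ with density proportional to $e^{-(a+j)b}\,\mathbf 1\{\|y\|<b\}$;
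- an exponential variable $\zeta$ of rate $a+m+1$;
- a standard Gaussian vector $Z'$ of dimension $d-1-mn<n$.

Then $b_j$ is Gamma with shape $n$ and rate $a+j$, and $\delta_j:=b_j-\|y_j\|$ is exponential with rate $a+j$. Define
$$b_0=\zeta+\sum_{j=1}^mb_j,\qquad Y=(b_0,y_1,b_1,\dots,y_m,b_m,Z'),\qquad p=(R,0,\dots,0).$$
The vector $Y$ is an invertible linear image of a log-concave product. Adding $p$ amounts to adding $R$ to $\zeta$. Hence $Y+p\in\Omega$ almost surely, and
$$\|p\|_\Sigma=R(a+m+1)\ge\ell'+mR\ge L-Cd\log(2+L/d).\tag{24}$$
Here we used $mR=d\log d-O(d\log\log d)$ and $m\log(1+\ell)\le m\log d+m\log(1+\ell/d)$.

Let $S^\infty$ be the sum, over the successive blocks $b_0,y_1,b_1,\dots,Z'$, of the statistic of each block under its conditional reference law given the earlier ones. We claim that
$$\mathbb P\big(S^\infty(Y+p)\le2\ell+d/8\big)\to1.\tag{25}$$

This claim suffices. Multiply the $i$-th block of both $Y$ and $p$ by $\varepsilon_1\cdots\varepsilon_{i-1}$, which preserves log-concavity and $\|p\|_\Sigma$. Send $\varepsilon_1,\varepsilon_2,\dots$ to zero in that order. By Lemma 2, the iterated limit of the statistic is $S^\infty$. Equations 22 and 25, with repeated use of Fatou's lemma, provide positive scalings for which $\beta\ge1-o(1)$. Equation 24 then gives the lower bound in Theorem 2(b).

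**A typical event.** By a union bound, with probability tending to one,
$$\zeta\le1,\qquad b_j\le\frac{2n}{a+j},\qquad\delta_j\ge\frac1{d^2(a+j)}\qquad(1\le j\le m).$$
We work on this event. There $\tau b_j\le2n^2m^{-1/4}=o(1)$.

Before block $y_j$ is examined, the unexplained part of the observed total is $r_j=R+\zeta+\sum_{i\ge j}b_i$. Since $\sum_{i=1}^m(a+i)^{-1}\le\log(1+n)$,
$$R\le r_j\le\bar r:=n\log(m/n^2)+3.$$

**Conditional laws.** Under the reference, given the observed earlier blocks, the $j$-th pair has density proportional to
$$\mathbf 1\{\|y\|<b<r_j\}\,h_j(b),\qquad h_j(b)=q_j(r_j-b).$$
Here $q_j(s)$ is the density of $\zeta+\sum_{i>j}b_i$ tilted by $e^{(a+j)s}$. Thus $q_j$ is the density of a sum of independent Gamma variables of shape $n$ and rates $1,\dots,m-j$, and one exponential of rate $m-j+1$. We need three properties.

1. *The function $e^{-b}h_j(b)$ is nonincreasing.* The density $q_j$ has an exponential convolution factor of rate $1$, so $e^sq_j(s)$ is nondecreasing.

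2. *If $m-j\ge m/n$, then $h_j$ is nonincreasing.* The density $q_j$ has mean at least $n\log(m/n)$ and variance at most $2n$. By (F5), its mode exceeds $\bar r$.

3. *The function $e^{\tau b}h_j(b)$ is nondecreasing on $(0,R/2]$.* The density proportional to $e^{-\tau s}q_j(s)$ has mean at most $n\log(1+m^{1/4})$ and variance at most $2n$. By (F5), its mode is below $R/2$, whereas $r_j-b\ge R/2$.

**Contribution of the total.** Apply equation 23 with $\kappa=a+1$. Since $(a+1)R=\ell'+O(d/\log d)$, the block $b_0$ contributes at most $2\ell'+o(d)$ with probability tending to one. The block $Z'$ contributes $o(d)$ with probability tending to one.

**Contribution of the $y_j$.** The conditional law of $y$ is spherical. It is obtained by drawing $b$ with density proportional to $b^{n-1}h_j(b)$, and then drawing $y$ uniformly in the ball of radius $b$.

By property 3, this $b$ stochastically dominates the law with density proportional to $b^{n-1}e^{-\tau b}$ on $(0,1/\tau]$. The radial CDF therefore satisfies
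$$G_j(u)\le u^{n-1}\,\frac{\int_0^{1/\tau}e^{-\tau b}\,db}{\int_0^{1/\tau}b^{n-1}e^{-\tau b}\,db}\le en(\tau u)^{n-1}.$$
Since $\tau\|y_j\|=o(1)$, we get $G_j(\|y_j\|)\le6^{-(n-1)}$. A standard Gaussian lies in $[-1/4,1/4]$ with probability above $1/6$, so $6^{-(n-1)}\le\mathbb P(\chi^2_{n-1}\le n/16)$. By the spherical formula of Section 3.1, each $y_j$ contributes at most $n/16$. Together they contribute at most $d/16$.

**Contribution of the $b_j$.** Given $y_j$ as well, the conditional density of $b$ is proportional to $h_j$ on $(\|y_j\|,r_j)$. Let $F_j$ be its CDF at the observed value $b_j=\|y_j\|+\delta_j$.

By property 3, the interval $(b_j,b_j+\delta_j)$ has mass at least $e^{-\tau\delta_j}F_j\ge F_j/e$. Hence $1-F_j\ge1/4$.

If $m-j\ge m/n$, property 2 gives $F_j\ge\delta_j/\bar r$. For the remaining indices, of which there are at most $m/n+1$, property 1 gives $F_j\ge e^{-\bar r}\delta_j/\bar r$. By equation 4, these blocks contribute at most
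$$2m\log\big(d^2(a+m)\bar r\big)+2(m/n+1)\bar r\le2m\log(1+\ell')+O(d/\log d),$$
where we used $(a+m)\bar r\le d^2(1+\ell')$.

**Sum.** The definition of $\ell'$ ensures $\ell'+m\log(1+\ell')\le\ell$. Adding the contributions gives $S^\infty(Y+p)\le2\ell+d/16+o(d)$ with probability tending to one. This proves equation 25 and completes the proof of Theorem 2. □

### D.4 Proof of Proposition 1

Let $Y=(\xi+\eta Z_1,\ Z_1+Z_2)$, where $Z_1,Z_2$ are standard Gaussians, $\mathbb P(\xi=-1)=3/4$, $\mathbb P(\xi=1)=1/4$, and all three are independent. Take $p=(1/2,\,1/(2\eta))$. The second coordinate alone shows that $\|p\|_\Sigma\ge1/(2\sqrt2\,\eta)$.

We first check that Lemma 2 holds for this reference. Its proof used only equation 21, a bounded density that is continuous at almost every point of the slice, and uniqueness of the flows. The last two properties hold for Gaussian mixtures, so it remains to verify equation 21.

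The vector $(Y^1,\varepsilon Y^2)$ is a mixture of the laws $\mathcal N(\pm e_1,\Sigma_0)$. With $\Sigma_\sigma=\Sigma_0+\sigma^2\mathbf I_2$, equation 1 reads
$$\dot x_\sigma=\sigma\Sigma_\sigma^{-1}(x_\sigma-\bar\xi_\sigma e_1),\qquad|\bar\xi_\sigma|\le1,$$
where $\bar\xi_\sigma$ is the posterior mean of $\xi$. The derivative of $\Sigma_\sigma^{-1/2}x_\sigma$ is $-\sigma\bar\xi_\sigma\Sigma_\sigma^{-3/2}e_1$. Integrating in an eigenbasis of $\Sigma_0$ shows that $v_\sigma=\Sigma_\sigma^{-1/2}(x_\sigma-\bar\xi_\sigma e_1)$ satisfies
$$\|v_\sigma\|\le\|\Sigma_0^{-1/2}x_0\|+2\|\Sigma_0^{-1/2}e_1\|.$$
This bound does not depend on $\varepsilon$. Since $\dot x_\sigma=\sigma\Sigma_\sigma^{-1/2}v_\sigma$ and $\mu_\sigma=\bar\xi_\sigma e_1+\Sigma_0\Sigma_\sigma^{-1/2}v_\sigma$, equation 21 follows.

Now work on the event $\xi=-1$, and let $\varepsilon\to0$ and then $\eta\to0$. The first coordinate of $Y+p$ is $-1/2+\eta Z_1$, where the marginal CDF tends to $3/4$. Given this coordinate, the left component has conditional weight tending to one. Under that component, $Y^2$ has law $\mathcal N(1/(2\eta)+Z_1,1)$, and the observed value is $1/(2\eta)+Z_1+Z_2$. The statistic therefore converges to $\Phi^{-1}(3/4)^2+Z_2^2$.

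Finally, $\lambda_\alpha\ge2\log10$, and
$$\tfrac34\,\mathbb P\big(\Phi^{-1}(3/4)^2+Z_2^2<2\log10\big)>0.71.$$
By Fatou's lemma, every small enough $\eta$ admits an $\varepsilon>0$ with $\beta\ge0.7$. Rescaling preserves $\|p\|_\Sigma$, which tends to infinity as $\eta\to0$. □
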